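# Near-Optimal Locally Private Learning for Exponential Families with One-Bit Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential family of dimension $d$ can be learned to total variation error $\epsilon$ from $O(d/\epsilon^2)$ samples, however ill-conditioned it is. No comparable guarantee is known under local differential privacy, where general-purpose methods need a sample size exponential in $d$ or polynomial in the norm of the parameter. In this paper we give an $\alpha$-locally private protocol that needs $\tilde O(d^2/(\alpha^2\epsilon^2))$ users, with only logarithmic dependence on that norm. Each user answers a single halfspace query by randomized response. We also prove a matching lower bound for *each* family with a bounded sufficient statistic. On a sufficiently large parameter ball, even fully interactive protocols need $\Omega(d^2/(\alpha^2\epsilon^2))$ users, for all $\epsilon$ below an absolute constant. The same argument shows that the non-private sample complexity of each such family is $\Theta(d/\epsilon^2)$. Local privacy therefore costs a factor of $d/\alpha^2$, up to one logarithm, in all of these families, including Ising models on arbitrary graphs at arbitrarily low temperature.

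## 1 Introduction

In locally private learning, a server estimates an unknown distribution from users who randomize their data before releasing it. The server never sees a sample, so it must decide what to ask each user. The best questions are understood for basic models, such as categorical distributions and product distributions with bounded or Gaussian coordinates (Duchi et al., 2018; Ye & Barg, 2018; Duchi & Rogers, 2019). Much less is known for models with strong dependence, such as Markov random fields and log-linear models.

Without privacy, one theorem covers all of these models. In an exponential family, the set where one density exceeds another is a halfspace in the sufficient statistic, so the minimum distance estimator needs only $O(d/\epsilon^2)$ samples (Devroye & Lugosi, 2001). This argument reuses each sample for exponentially many tests, which local privacy does not allow. Privately maximizing the likelihood avoids the tests, but its guarantee is polynomial in the norm of the parameter and scales as $\epsilon^{-4}$.

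In this paper, we ask whether dimension alone governs the locally private sample complexity of an exponential family. As far as we know, the optimal rate has been open even for Ising models.

We answer the question up to one logarithmic factor. Our protocol uses $\tilde O(d^2/(\alpha^2\epsilon^2))$ users and one bit from each. It requires no lower bound on the Fisher information and no high-temperature condition. It applies more generally to densities that are pointwise monotone functions of a linear index. We then show that every minimal exponential family with a bounded statistic contains a subfamily on which this rate cannot be improved. Both bounds hold at every sample size, and their constants do not depend on the family.

## 2 Related Work

**Locally Private Density Estimation.** Private hypothesis selection has sample complexity linear in the number of hypotheses (Gopi et al., 2020; Pour et al., 2024), so running it on a cover costs exponentially in $d$. For a statistic in the unit ball and a parameter of norm at most $R$, private stochastic gradient descent (Duchi et al., 2013) together with Pinsker's inequality needs $O(R^2d/(\alpha^2\epsilon^4))$ users. Recently, Afzali et al. (2026) obtained agnostic guarantees for univariate piecewise polynomial densities, with sample size quadratic in the number of parameters. Sharp interactive lower bounds are known for particular families (Duchi & Rogers, 2019; Barnes et al., 2020; Acharya et al., 2023). Without privacy, Devroye et al. (2020) proved tight lower bounds for Ising and Gaussian graphical models.

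**Locally Private Parametric Inference.** Duchi & Ruan (2024) and Steinberger (2024) study local minimax and asymptotic optimality, mainly for one-dimensional targets. Chen et al. (2025) characterize private linear regression up to polynomial factors in $d$. Their estimator divides the loss of each sample by an ellipsoidal norm of its features. We use the same form of weighting, with the ellipsoid supplied by the covariance of a log-concave distribution. This choice lets us dispense with curvature assumptions on the link function.

**Adaptive Queries and Convex Geometry.** In linear mixture MDPs, Chen et al. (2022) and Zhang et al. (2021) reduce each observation to one bounded test function chosen from the current uncertainty ellipsoid. Our queries use this device in randomized form, through the hemisphere mechanism of Duchi et al. (2018). Our update is continuous exponential weights (Cover, 1991; Bubeck et al., 2017). The lower bound uses the centered sections of Caffarelli (1996) and the volume of the gradient image of a log-Laplace transform, as in Klartag (2006). It bounds information through the trace of the Fisher information (Barnes et al., 2020) and a log-Sobolev inequality (Aras et al., 2019).

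## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(v,r)$ for a Euclidean ball, and $\omega_m$ for the volume of the unit ball in $\mathbb R^m$. The total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The symbols $c$ and $C$ denote positive absolute constants, and $\operatorname{sign}(0)=1$. All sample and message spaces are standard Borel.

### 3.1 Exponential Families

Let $\nu$ be a probability measure on $\mathcal X$, and let $T:\mathcal X\to\mathbb R^d$ satisfy $|T|\le1$. Define
$$A(\theta)=\log\int e^{\langle\theta,T\rangle}d\nu,\qquad p_\theta=e^{\langle\theta,T\rangle-A(\theta)},\qquad \mathcal E(R)=\{p_\theta:|\theta|\le R\},\quad R\ge1 .$$
We assume that the family is minimal, which means that $\lambda:=(\det\operatorname{Cov}_\nu T)^{1/d}$ is positive. Note that $\lambda\le1$.

For a graph $G=(V,E)$, let $\mathcal I(G,\beta)$ be the class of Ising models on $\{\pm1\}^V$,
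$$p(x)\propto\exp\Big(\sum_{i\in V}w_ix_i+\sum_{ij\in E}w_{ij}x_ix_j\Big),\qquad\|w\|_\infty\le\beta .$$
Its dimension is $d=|V|+|E|$.

### 3.2 Monotone Index Classes

Our protocol works for a wider class of models, in which $\nu$ may be any $\sigma$-finite measure.

**Definition 1.** Let $L\ge 1$. Let $\phi:\mathcal X\to\mathbb R^D$ and $\sigma:\mathcal X\times\mathbb R\to[0,\infty)$ be known measurable maps such that $|\phi|=1$, each $\sigma(x,\cdot)$ is nondecreasing, and each $\sigma(\cdot,s)$ is integrable. A class $\mathcal P$ of densities is a *$(D,L)$-monotone index class* if every $p\in\mathcal P$ has a parameter $\theta^*\in\mathbb B(0,L)$ whose index $s^*(x)=\langle\theta^*,\phi(x)\rangle$ satisfies $p(x)=\sigma(x,s^*(x))$ and
$$\int\big[\sigma(x,s^*(x)+h)-\sigma(x,s^*(x)-h)\big]\,d\nu(x)\le h\qquad\text{for all }h\in(0,1].\tag{1}$$

Other parameters need not give normalized densities. A larger constant on the right of (1) can be absorbed into $L$ by rescaling the index, and $L$ enters our bound only through its logarithm.

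The class $\mathcal E(R)$ is a $(d+1,6R)$-monotone index class. Appendix C verifies this, and also treats unbounded statistics and mixtures.

### 3.3 Locally Private Density Estimation

There are $n$ users with independent data $X_1,\dots,X_n\sim p$, and the privacy level is $\alpha\in(0,1]$. In a sequential protocol, each user sends one message, whose law depends on her datum and on the transcript so far. The protocol is *$\alpha$-locally private* if changing her datum changes this law by a factor of at most $e^\alpha$ on every event.

Let $P^\circ$ be the law of the transcript when all users hold a fixed point $x^\circ$. On data $(x_1,\dots,x_n)$, the transcript $z$ then has density
$$\prod_{i=1}^nQ_i(z,x_i)\quad\text{with respect to }P^\circ,\qquad e^{-\alpha}\le Q_i\le e^{\alpha}.\tag{2}$$
Here $Q_i$ is the likelihood ratio of user $i$'s message. Fully interactive protocols, in which a user may speak many times within a total privacy budget $\alpha$, also satisfy (2): one groups the likelihood ratios by speaker. Our upper bound uses a sequential protocol, and our lower bound uses only (2).

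We define
$$\mathfrak M_{n,\alpha}(\mathcal P)=\inf\ \sup_{p\in\mathcal P}\ \mathbb E\,\mathrm{TV}(\hat p,p),$$
where the infimum is over protocols satisfying (2) and estimators $\hat p$ computed from the transcript. The minimax risk without privacy is denoted by $\mathfrak M_n(\mathcal P)$.

## 4 Locally Private Learning with Halfspace Queries

### 4.1 Algorithm

Let $c_D=\mathbb E|g_1|$, where $g_1$ is the first coordinate of a uniform unit vector in $\mathbb R^D$. Set
$$B=\frac{\coth(\alpha/2)}{c_D},\qquad \gamma=\frac1{n^3\sqrt{D+2}},\qquad \iota=\log\frac{L+1}\gamma,\qquad \eta=\frac{\min\{1,\sqrt{D\iota/n}\}}{8B},$$
and let $\Psi(x,s)=\int_0^s\sigma(x,u)\,du$.

> **Algorithm 1: Exponential Weights with Halfspace Queries**
>
> Let $\pi_1$ be uniform on $\mathbb B(0,L+1)$. For $t=1,\dots,n$:
>
> 1. Compute the mean $\mu_t$ and covariance $\Sigma_t$ of $\pi_t$. Define $r_t(x)=|\Sigma_t^{1/2}\phi(x)|$ and $q_t(x)=\sigma(x,\langle\mu_t,\phi(x)\rangle)$.
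> 2. Draw a uniform unit vector $g_t$ and send $\Sigma_t^{1/2}g_t$ to user $t$.
> 3. The user returns $Z_t=\operatorname{sign}\langle\Sigma_t^{1/2}g_t,\phi(X_t)\rangle$ with probability $e^\alpha/(1+e^\alpha)$, and the opposite sign otherwise.
> 4. Set $v_t=BZ_t\Sigma_t^{-1/2}g_t$ and
> $$\hat\ell_t(\theta)=\int\frac{\Psi(x,\langle\theta,\phi(x)\rangle)}{r_t(x)}\,d\nu(x)-\langle v_t,\theta\rangle .$$
> 5. Let $\tilde\pi_t\propto\pi_te^{-\eta\hat\ell_t}$. Let $\pi_{t+1}$ be the convolution of $\tilde\pi_t$ with the uniform law on $\mathbb B(0,\gamma)$.
>
> Draw $J$ uniformly from $\{1,\dots,n\}$. Output $\hat p=q_J/\int q_J\,d\nu$, or any density if this integral is zero.

The loss $\hat\ell_t$ has a convex part that the server knows and a linear part that it estimates from one bit. Privacy noise affects only the linear part, so $\pi_t$ is always log-concave.

The main difficulty is to relate a loss to total variation when the link has no useful curvature bound. We do this through the weight $1/r_t(x)$, where $r_t(x)$ is the standard deviation of the index at $x$ under $\pi_t$. Suppose that $q_t(x)>p(x)$. By log-concavity, a draw from $\pi_t$ exceeds the mean index by $r_t(x)/6$ with constant probability. By monotonicity, such a draw has weighted excess loss at least $(q_t(x)-p(x))/6$ at $x$. The case $q_t(x)<p(x)$ is symmetric. Hence the average excess loss is at least *linear* in $\|q_t-p\|_1$.

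The same weight makes $\Sigma_t^{1/2}\phi(x)/r_t(x)$ a unit vector. It can therefore be privatized with a noise level that does not depend on the family.

### 4.2 Implementation Details

A user evaluates one inner product and sends one bit. The server needs the first two moments of a log-concave law and integrals against $\nu$. We assume that these are computed exactly. Our guarantees are statistical, and we do not claim that the server runs in polynomial time.

For $\mathcal E(R)$, the output is a member of the exponential family, although its parameter may have norm larger than $R$.

### 4.3 Sample Complexity

**Theorem 1.** *Algorithm 1 is $\alpha$-locally private. For every $(D,L)$-monotone index class, every density $p$ in it, and every $n\ge1$,*
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\frac{CD}{\alpha}\sqrt{\frac{\log(2nDL)}n}.$$
*In particular, $\mathfrak M_{n,\alpha}(\mathcal E(R))\le C d\,\alpha^{-1}\sqrt{\log(2ndR)/n}$.*

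The proof is in Appendix A. For Ising models, the stochastic gradient bound of Section 2 is $O(\beta^2d^3/(\alpha^2\epsilon^4))$. Theorem 1 replaces it by $\tilde O(d^2/(\alpha^2\epsilon^2))$, with $\beta$ inside the logarithm.

## 5 Optimality of the Dependence on $d$

In this section, we show that Theorem 1 is nearly tight for each family separately. Perturbing the base measure is not enough for this. For example, $\nu$ may put almost all its mass on one point, and then all moderate tilts of $\nu$ are close in total variation. We must first find a part of the parameter space where the family behaves as a high-dimensional one.

### 5.1 Hard Instances

**Definition 2.** A class $\mathcal P$ contains an *$(m,\kappa)$-cell* if there are a density $f_0$, a bounded statistic $Y:\mathcal X\to\mathbb R^m$, and an origin-symmetric convex body $M\subset\mathbb R^m$ such that:

1. Under $f_0$, the statistic $Y$ has mean zero and identity covariance.
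2. For every $w\in M$, we have $\Lambda(w):=\log\mathbb E_{f_0}e^{\langle w,Y\rangle}\le2$ and $f_w:=f_0e^{\langle w,Y\rangle-\Lambda(w)}\in\mathcal P$.
3. $\operatorname{vol}(M)\ge\kappa^m\omega_m$.

A cell allows $Y$ to have heavy tails in some directions. It only requires the well-behaved tilts to occupy a large volume.

We find a cell around a point where the regularized Fisher information has nearly the largest determinant in its neighborhood. If few tilts were well behaved there, the reverse Santaló inequality would force the gradient of the regularized log-partition function to expand volume greatly. This would produce a nearby point with a much larger determinant.

### 5.2 Sample Complexity

**Theorem 2.** *Consider any family as in Section 3.1, and let $R\ge(3d/\lambda)\log_2(4/\lambda)$. For every $n\ge1$ and $\alpha\in(0,1]$,*
$$\mathfrak M_{n,\alpha}(\mathcal E(R))\ge c\min\Big\{1,\frac d{\alpha\sqrt n}\Big\},\qquad \mathfrak M_n(\mathcal E(R))\ge c\min\Big\{1,\sqrt{\frac dn}\Big\}.$$

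The proof is in Appendix B. The second bound matches the minimum distance estimator up to a constant, since halfspaces in $\mathbb R^d$ have VC dimension $d+1$ (Devroye & Lugosi, 2001).

For Ising models a cell can be written down directly, so a large radius is not needed.

**Corollary 1.** *For every graph $G$, every $\beta\ge d^{-1/2}$, every $n\ge1$ and every $\alpha\in(0,1]$,*
$$c\min\Big\{1,\frac d{\alpha\sqrt n}\Big\}\le\mathfrak M_{n,\alpha}(\mathcal I(G,\beta))\le\frac{Cd}\alpha\sqrt{\frac{\log(2nd\beta)}n}.$$

## 6 Conclusion

We have shown that every minimal $d$-dimensional exponential family with a bounded statistic has locally private sample complexity $\tilde\Theta(d^2/(\alpha^2\epsilon^2))$ on a sufficiently large parameter ball. Its non-private sample complexity is $\Theta(d/\epsilon^2)$. The private upper bound extends to all monotone index classes.

Our private sample complexity bounds differ by the factor $\log(2ndR)$, and our protocol uses one round per user. We leave open the optimal logarithmic factor, the number of rounds needed, and the regime $\alpha>1$.

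## A Omitted Details in Section 4

### A.1 Notations

Fix $p$, and let $\theta^*$ and $s^*$ be as in Definition 1.

| Symbol | Explanation |
|---|---|
| $b_x(s)$ | The excess loss at $x$: $\int_{s^*(x)}^s(\sigma(x,u)-p(x))\,du$ |
| $\ell_t(\theta)$ | The weighted excess loss: $\int b_x(\langle\theta,\phi(x)\rangle)\,r_t(x)^{-1}d\nu(x)$ |
| $\xi_t$ | The noise: $v_t-\int p\,\phi\,r_t^{-1}d\nu$ |
| $\Delta_t$ | The truncated error: $\min\{1,\lVert q_t-p\rVert_1\}$ |
| $\rho_t$ | The law of $\theta^*$ plus $t$ independent uniform points of $\mathbb B(0,\gamma)$ |

Since $\sigma(x,\cdot)$ is nondecreasing, $b_x$ and $\ell_t$ are nonnegative.

### A.2 Proof Overview

We track the potential $\mathrm{KL}(\rho_t\|\pi_t)$. The first lemma splits each update into an excess loss and a noise term.

**Lemma 1.** *For $t\le n$, the law $\pi_t$ is log-concave and supported in $\mathbb B(0,L+2)$, and $\Sigma_t\succeq\frac{\gamma^2}{D+2}I$. The vector $\xi_t$ has mean zero given the first $t-1$ rounds, and $|\Sigma_t^{1/2}\xi_t|\le2B$. Up to a term independent of $\theta$,*
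$$\hat\ell_t(\theta)=\ell_t(\theta)-\langle\xi_t,\theta-\mu_t\rangle .$$

The next two lemmas show that the progress is linear in the error, while the cost of the noise is quadratic in the step size.

**Lemma 2.** $\mathbb E_{\theta\sim\pi_t}e^{-2\eta\ell_t(\theta)}\le e^{-\eta\Delta_t/30}$.

**Lemma 3.** $\mathbb E_{\theta\sim\pi_t}e^{2\eta\langle\xi_t,\theta-\mu_t\rangle}\le e^{96\eta^2B^2}$.

### A.3 Proof of Lemma 1

The claims about $\pi_t$ and $\Sigma_t$ hold for $t=1$. Suppose they hold for $t$. Then $r_t\ge\gamma/\sqrt{D+2}$. The function $\Psi(x,\cdot)$ is convex and $|\Psi(x,s)|\le|s|\,\sigma(x,|s|)$, so $\hat\ell_t$ is finite and convex. Thus $\tilde\pi_t$ is log-concave, and so is $\pi_{t+1}$ by Lemma 8. The convolution adds $\frac{\gamma^2}{D+2}I$ to the covariance and at most $\gamma$ to the radius of the support. Since $n\gamma\le1$, this completes the induction.

Now condition on the first $t-1$ rounds. Let $u=\Sigma_t^{1/2}\phi(X_t)/r_t(X_t)$, which is a unit vector. We have
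$$\mathbb E[Z_t\mid g_t,X_t]=\tanh(\alpha/2)\operatorname{sign}\langle g_t,u\rangle .$$
By rotation invariance, $\mathbb E[g_t\operatorname{sign}\langle g_t,u\rangle\mid X_t]=c_Du$. Therefore
$$\mathbb E[v_t\mid X_t]=\Sigma_t^{-1/2}u=\phi(X_t)/r_t(X_t),$$
so $\xi_t$ has mean zero. Also $\Sigma_t^{1/2}\xi_t=BZ_tg_t-\mathbb Eu$, which has norm at most $B+1\le2B$.

Finally,
$$b_x(s)=\Psi(x,s)-\Psi(x,s^*(x))-p(x)(s-s^*(x)).$$
Put $s=\langle\theta,\phi(x)\rangle$, divide by $r_t(x)$ and integrate. This shows that $\hat\ell_t(\theta)-\ell_t(\theta)+\langle\xi_t,\theta\rangle$ does not depend on $\theta$. ∎

### A.4 Proof of Lemma 2

Write $e(x)=|q_t(x)-p(x)|$ and $\bar s(x)=\langle\mu_t,\phi(x)\rangle$. We may assume $\|e\|_1>0$, since otherwise the claim follows from $\ell_t\ge0$. Define
$$S_x=\big\{\theta:\ \operatorname{sign}(\bar s(x)-s^*(x))\,\langle\theta-\mu_t,\phi(x)\rangle\ge r_t(x)/6\big\}.$$
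Under $\pi_t$, the variable $\langle\theta-\mu_t,\phi(x)\rangle/r_t(x)$ is log-concave with mean zero and variance one. Lemma 8 gives $\pi_t(S_x)\ge e^{-1}-1/6\ge1/5$.

Let $\theta\in S_x$ and $s=\langle\theta,\phi(x)\rangle$. If $\bar s(x)\ge s^*(x)$, monotonicity gives
$$b_x(s)\ge\int_{\bar s(x)}^{s}(\sigma(x,u)-p(x))\,du\ge\frac{r_t(x)e(x)}6 .$$
If $\bar s(x)<s^*(x)$, it gives
$$b_x(s)\ge\int_s^{\bar s(x)}(p(x)-\sigma(x,u))\,du\ge \frac{r_t(x)e(x)}6 .$$
Since $b_x\ge0$ and $\Delta_t\le\|e\|_1$, every $\theta$ satisfies
$$\ell_t(\theta)\ge V(\theta):=\frac{\Delta_t}{6\|e\|_1}\int e(x)\mathbf 1\{\theta\in S_x\}\,d\nu(x).$$
Here $0\le V\le1/6$, and $\mathbb E_{\pi_t}V\ge\Delta_t/30$ by Fubini's theorem. As $\eta\le1/8$ and $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E_{\pi_t}e^{-2\eta\ell_t}\le1-\eta\,\mathbb E_{\pi_t}V\le e^{-\eta\Delta_t/30}.\qquad∎$$

### A.5 Proof of Lemma 3

Fix $\xi_t$. Under $\pi_t$, the variable $W=2\eta\langle\xi_t,\theta-\mu_t\rangle$ is log-concave and centered. By Lemma 1, its standard deviation $a$ satisfies $a\le4\eta B\le1/2$. Integrating the tail bound in Lemma 8 gives $\mathbb E|W|^k\le e\,k!\,a^k$. Hence
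$$\mathbb Ee^W\le1+e\sum_{k\ge2}a^k\le1+6a^2\le e^{96\eta^2B^2}.\qquad∎$$

### A.6 Proof of Theorem 1

Each user speaks once, and each of her two possible answers has probability between $1/(1+e^\alpha)$ and $e^\alpha/(1+e^\alpha)$. This proves privacy.

We will show that
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le900B\sqrt{D\iota/n}.\tag{3}$$
Since $B\ge1$, we may assume $n\ge D\iota$.

The law $\rho_t$ has mean $\theta^*$ and is supported in $\mathbb B(\theta^*,h)$, where $h=n\gamma\le1$. For $|s-s^*(x)|\le h$,
$$b_x(s)\le h\big[\sigma(x,s^*(x)+h)-\sigma(x,s^*(x)-h)\big].$$
By (1) and Lemma 1, it follows that
$$\mathbb E_{\rho_t}\ell_t\le h^2\sqrt{D+2}/\gamma=1/n.\tag{4}$$

By Lemma 1,
$$\frac{d\tilde\pi_t}{d\pi_t}(\theta)=\frac{e^{-\eta\ell_t(\theta)+\eta\langle\xi_t,\theta-\mu_t\rangle}}{N_t},$$
where $N_t$ is the normalizing constant. The Cauchy–Schwarz inequality and Lemmas 2 and 3 give
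$$\log N_t\le-\eta\Delta_t/60+48\eta^2B^2 .$$

The laws $\rho_{t+1}$ and $\pi_{t+1}$ are obtained from $\rho_t$ and $\tilde\pi_t$ by the same convolution. By data processing and (4),
$$\begin{aligned}
\mathrm{KL}(\rho_{t+1}\|\pi_{t+1})&\le\mathrm{KL}(\rho_t\|\tilde\pi_t)\\
&=\mathrm{KL}(\rho_t\|\pi_t)+\log N_t+\eta\,\mathbb E_{\rho_t}\ell_t-\eta\langle\xi_t,\theta^*-\mu_t\rangle\\
&\le\mathrm{KL}(\rho_t\|\pi_t)-\frac{\eta\Delta_t}{60}+48\eta^2B^2+\frac\eta n-\eta\langle\xi_t,\theta^*-\mu_t\rangle .
\end{aligned}$$
By Lemma 1, the last term is bounded and has mean zero. Also $\mathrm{KL}(\rho_1\|\pi_1)=D\iota\ge1$. Summing over $t$ and taking expectations gives
$$\frac1n\sum_{t=1}^n\mathbb E\Delta_t\le60\Big(\frac{D\iota}{\eta n}+48\eta B^2+\frac1n\Big)\le900B\sqrt{\frac{D\iota}n}.$$
Since $\|\hat p-q_J\|_1=|1-\int q_Jd\nu|\le\|q_J-p\|_1$, we have $\mathrm{TV}(\hat p,p)\le\Delta_J$. This proves (3).

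A coordinate of a uniform unit vector has second moment $1/D$ and fourth moment $3/(D(D+2))$. Hölder's inequality then gives $c_D\ge1/\sqrt{3D}$. Moreover $\coth(\alpha/2)\le1+2/\alpha\le3/\alpha$. Thus $B\le3\sqrt{3D}/\alpha$, and the first claim follows because $\iota\le C\log(2nDL)$. The claim for $\mathcal E(R)$ follows from Appendix C.1. ∎

## B Omitted Details in Section 5

### B.1 Proof Overview

Theorem 2 follows from a geometric lemma and a statistical lemma.

**Lemma 4.** *If $R\ge(3d/\lambda)\log_2(4/\lambda)$, then $\mathcal E(R)$ contains a $(\lceil d/2\rceil,\kappa_0)$-cell, where $\kappa_0>0$ is an absolute constant.*

**Lemma 5.** *If $\mathcal P$ contains an $(m,\kappa)$-cell, then*
$$\mathfrak M_{n,\alpha}(\mathcal P)\ge c\kappa^4\min\Big\{1,\frac m{\alpha\sqrt n}\Big\},\qquad\mathfrak M_n(\mathcal P)\ge c\kappa^4\min\Big\{1,\sqrt{\frac mn}\Big\}.$$

### B.2 Proof of Lemma 4

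**Choosing the center.** Let
$$H(\theta)=\nabla^2A(\theta)+\tfrac{\lambda^2}4I=\operatorname{Cov}_{p_\theta}T+\tfrac{\lambda^2}4I .$$
Then $\det H(0)\ge\lambda^d$, and $H(\theta)\preceq2I$ for all $\theta$.

Start at the origin. As long as some point within distance $3d/\lambda$ has a determinant more than $2^d$ times the current one, move to such a point. There are at most $\log_2(2/\lambda)$ moves. Let $\theta_0$ be the final point and $H_0=H(\theta_0)$. Then
$$|\theta_0|\le\frac{3d}\lambda\log_2\frac2\lambda,\qquad\det H_0\ge\lambda^d,\qquad\det H\le2^d\det H_0\ \text{ on }\mathbb B(\theta_0,3d/\lambda).\tag{5}$$

Put $f_0=p_{\theta_0}$ and $T_0=T-\mathbb E_{f_0}T$, and define
$$F(v)=\log\mathbb E_{f_0}e^{\langle v,T_0\rangle}+\tfrac{\lambda^2}8|v|^2 .$$
Both terms are nonnegative, $F(0)=0$, and $\nabla^2F(v)=H(\theta_0+v)$.

**A centered section.** For $a\in\mathbb R^d$, the set $K_a=\{v:F(v)\le1+\langle a,v\rangle\}$ is a convex body with the origin in its interior. Consider
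$$\Phi(a)=\int(1+\langle a,v\rangle-F(v))_+\,dv .$$
The set where $F(v)=1+\langle a,v\rangle$ is the boundary of $K_a$, which has measure zero. By dominated convergence, $\Phi$ is differentiable with $\nabla\Phi(a)=\int_{K_a}v\,dv$. Since $F$ is bounded on the unit ball, $\Phi(a)\to\infty$ as $|a|\to\infty$. Let $a$ minimize $\Phi$. Then $K=K_a$ has its centroid at the origin.

Let $N=K\cap(-K)$. For $v\in N$ we have $F(v)+F(-v)\le2$, and hence
$$\log\mathbb E_{f_0}e^{\pm\langle v,T_0\rangle}\le2,\qquad\tfrac{\lambda^2}4|v|^2\le2 .\tag{6}$$
In particular, $N\subset\mathbb B(0,3/\lambda)$. By Lemma 9(b), $K\subset dN\subset\mathbb B(0,3d/\lambda)$.

**The section has large volume.** Let $y$ lie in the interior of the polar body $K^\circ$. The function $F(v)-\langle a+y,v\rangle$ vanishes at the origin. On the boundary of $K$ it equals $1-\langle y,v\rangle>0$. It therefore has a minimizer in the interior of $K$, where $\nabla F(v)=a+y$.

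Thus $\nabla F(K)$ contains a translate of the interior of $K^\circ$. By a change of variables and (5),
$$\operatorname{vol}(K^\circ)\le\int_K\det\nabla^2F(v)\,dv\le2^d\det(H_0)\operatorname{vol}(K).$$
Multiply by $\operatorname{vol}(K)$ and apply Lemma 9(a). This gives $\sqrt{\det H_0}\,\operatorname{vol}(K)\ge(c_0/2)^{d/2}\omega_d$. By Lemma 9(b), the symmetric body $N'=H_0^{1/2}N$ satisfies
$$\operatorname{vol}(N')\ge(c_0/8)^{d/2}\omega_d .\tag{7}$$

By (6) and $\cosh s\ge1+s^2/2$, each $v\in N$ has $\mathbb E_{f_0}\langle v,T_0\rangle^2\le2(e^2-1)<13$. Using (6) again, $v^\top H_0v<15$. Hence $N'\subset\mathbb B(0,4)$.

**Removing the regularizer.** Let $\Gamma=\operatorname{Cov}_{f_0}T$ and $m=\lceil d/2\rceil$. The $m$-th largest eigenvalue of $\Gamma$ is at least $\lambda^2/4$. Otherwise more than $d/2$ eigenvalues of $H_0$ would be below $\lambda^2/2$. This would give $\det H_0<(\lambda^2/2)^{d/2}2^{d/2}=\lambda^d$, contrary to (5).

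Let $U$ be the span of $m$ leading eigenvectors of $\Gamma$. This subspace is invariant under $\Gamma$ and $H_0$, and $\Gamma\succeq H_0/2$ on it.

By the Brunn–Minkowski inequality, the largest section of $N'$ parallel to $U$ is the central one. Therefore, with $\omega_0=1$,
$$\operatorname{vol}(N')\le4^{d-m}\omega_{d-m}\operatorname{vol}_m(N'\cap U).$$
The unit ball contains a product of two balls of radius $2^{-1/2}$, so $\omega_d\ge2^{-d/2}\omega_m\omega_{d-m}$. Combine these two bounds with (7) and $d\le2m$. For an absolute constant $\kappa_0>0$, the body $M=\Gamma^{1/2}(N\cap U)$ then satisfies
$$\operatorname{vol}_m(M)\ge2^{-m/2}\operatorname{vol}_m(N'\cap U)\ge\kappa_0^m\omega_m .$$

Identify $U$ with $\mathbb R^m$, and let $Y=(\Gamma|_U)^{-1/2}\operatorname{Proj}_UT_0$. Under $f_0$, this bounded statistic has mean zero and identity covariance. For $w=\Gamma^{1/2}v$ with $v\in N\cap U$, we have $\langle w,Y\rangle=\langle v,T_0\rangle$. So $\Lambda(w)\le2$ by (6), and $f_w=p_{\theta_0+v}$. Finally,
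$$|\theta_0+v|\le\frac{3d}\lambda\log_2\frac2\lambda+\frac3\lambda\le R.\qquad∎$$

### B.3 Proof of Lemma 5

Write $\mathbb E_w$ for expectation under $f_w$, and fix $\tau\in(0,1/2]$. For $u\in M$, symmetry of $M$ gives
$$\mathbb E_0e^{|\langle u,Y\rangle|}\le2e^2,\qquad|u|^2=\mathbb E_0\langle u,Y\rangle^2\le2(e^2-1)<16.\tag{8}$$
By Jensen's inequality and convexity, $0\le\Lambda\le2\tau$ on $\tau M$.

Let the prior $\Pi$ be the Gaussian law $\mathcal N(0,\frac{\tau^2}mI)$ conditioned on $\tau M$. We first show that distant parameters give distant densities, and then bound the information in the transcript.

**Lemma 6.** *There is an absolute constant $c_1>0$ such that, for all $w,w'\in\tau M$,*
$$\mathrm{TV}(f_w,f_{w'})\ge c_1\tau\,(|w-w'|/\tau)^4 .$$

*Proof.* Let $u=(w-w')/(2\tau)\in M$ and $\bar w=(w+w')/2$. Define
$$W=\langle u,Y\rangle-\frac{\Lambda(w)-\Lambda(w')}{2\tau},$$
so that $\log(f_w/f_{w'})=2\tau W$ wherever $f_0>0$. We have $\mathbb E_0W^2\ge|u|^2$. The constant term in $W$ is at most one in absolute value, so (8) gives $\mathbb E_0W^6\le C$.

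The inequality $|a-b|\ge\sqrt{ab}\,|\log(a/b)|$ and the bound $\Lambda\le1$ on $\tau M$ yield
$$\mathrm{TV}(f_w,f_{w'})\ge\frac\tau e\,\mathbb E_0\big[|W|e^{\langle\bar w,Y\rangle}\big].$$
Two applications of the Cauchy–Schwarz inequality give
$$|u|^4\le\mathbb E_0\big[|W|e^{\langle\bar w,Y\rangle}\big]\,\mathbb E_0\big[|W|^3e^{-\langle\bar w,Y\rangle}\big]\le\mathbb E_0\big[|W|e^{\langle\bar w,Y\rangle}\big]\sqrt{\mathbb E_0W^6\cdot e^{\Lambda(-2\bar w)}} .$$
Since $-2\bar w\in M$, the square root is at most an absolute constant. ∎

**Lemma 7.** *Let $w\sim\Pi$, and let the data be drawn independently from $f_w$. Then $I(w;X_1,\dots,X_n)\le8e^2n\tau^2$. The transcript $Z$ of any protocol satisfying (2) has $I(w;Z)\le8e^4n\alpha^2\tau^2/m$.*

*Proof.* Let $w=\tau u$ with $u\in M$. Jensen's inequality, the power series of the exponential, and (8) give
$$\mathrm{KL}(f_w\|f_0)\le\log\mathbb E_0(f_w/f_0)^2\le\Lambda(2w)\le(2\tau)^2\,\mathbb E_0e^{|\langle u,Y\rangle|}\le8e^2\tau^2 .$$
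The first claim follows, since $I(w;X_1,\dots,X_n)\le n\,\mathbb E_\Pi\mathrm{KL}(f_w\|f_0)$.

By (2), the transcript has density $h_w(z)=\prod_ia_i(z,w)$ with respect to $P^\circ$, where $a_i(z,w)=\mathbb E_wQ_i(z,X)$. Since $Y$ is bounded, $a_i$ is smooth in $w$, and
$$\nabla_wa_i=\mathbb E_w\big[Q_i(z,X)(Y-\mathbb E_wY)\big]=\mathbb E_w\big[(Q_i(z,X)-1)(Y-\mathbb E_wY)\big].\tag{9}$$
For a unit vector $y$, the Cauchy–Schwarz inequality and $2w\in M$ give
$$\mathbb E_w|\langle y,Y\rangle|\le\big(\mathbb E_0(f_w/f_0)^2\big)^{1/2}\le e^{\Lambda(2w)/2}\le e .$$
We also have $|Q_i-1|\le2\alpha$ and $a_i\ge1/e$. Hence $|\nabla_w\log a_i|\le4e^2\alpha$.

For $i\ne j$, the first expression in (9) and Fubini's theorem give
$$\int h_w\langle\nabla_w\log a_i,\nabla_w\log a_j\rangle\,dP^\circ=\mathbb E_w\Big[\big\langle Y(X_i)-\mathbb E_wY,\,Y(X_j)-\mathbb E_wY\big\rangle\int\prod_kQ_k(z,X_k)\,dP^\circ(z)\Big].$$
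The inner integral equals one and the data are independent, so this is zero. Therefore
$$\int\frac{|\nabla_wh_w|^2}{h_w}\,dP^\circ\le16e^4n\alpha^2 .$$
Applying Lemma 10 to $w\mapsto h_w(z)$ for each $z$, we obtain
$$I(w;Z)=\int\operatorname{Ent}_\Pi\big(h_\cdot(z)\big)\,dP^\circ(z)\le\frac{\tau^2}{2m}\cdot16e^4n\alpha^2.\qquad∎$$

We now finish the proof of Lemma 5. In the private case, take $\tau=\min\{1/2,\ m/(21\alpha\sqrt n)\}$. In the non-private case, take $\tau=\min\{1/2,\ \sqrt{m/n}/8\}$. In both cases, Lemma 7 bounds the mutual information between $w$ and the observations by $m$.

Let $\delta=\kappa e^{-12}$ and $\epsilon_0=c_1\delta^4\tau/2$. For any distribution $q$, Lemma 6 shows that the set $\{w\in\tau M:\mathrm{TV}(f_w,q)<\epsilon_0\}$ has diameter at most $\delta\tau$. By (8), the density of $\Pi$ is at most $e^{8m}/\operatorname{vol}(\tau M)$. The set therefore has prior mass at most $e^{8m}(\delta/\kappa)^m=e^{-4m}$.

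Let $P$ be the probability of the event $\mathrm{TV}(\hat p,f_w)<\epsilon_0$. Under the product of the marginal laws of $w$ and the observations, this event has probability at most $e^{-4m}$. Data processing gives $m\ge4mP-\log2$, so $P\le1/2$. The Bayes risk is thus at least $\epsilon_0/2$. ∎

### B.4 Proof of Theorem 2

Apply Lemma 5 to the cell from Lemma 4, which has $m\ge d/2$ and $\kappa=\kappa_0$. ∎

## C Bounds for Specific Families

### C.1 Examples of Monotone Index Classes

**Bounded statistics.** Let $\bar T=(T,1)$, and set
$$\phi=\bar T/|\bar T|,\qquad \sigma(x,s)=e^{s|\bar T(x)|/4},\qquad \theta^*=4(\theta,-A(\theta)).$$
Then $p_\theta(x)=\sigma(x,\langle\theta^*,\phi(x)\rangle)$. Since $|A(\theta)|\le|\theta|\le R$, we have $|\theta^*|\le6R$. The left side of (1) is at most $2\sinh(\sqrt2h/4)\le h$. So $\mathcal E(R)$ is a $(d+1,6R)$-monotone index class.

**Unbounded statistics.** Let $\nu$ be $\sigma$-finite and let $T$ be unbounded. Suppose that, for some $r\in(0,1]$, every $\theta\in\Theta$ satisfies
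$$|\theta|\le R,\qquad |A(\theta)|\le R,\qquad \mathbb E_{p_\theta}e^{r|\bar T|}\le2 .$$
Choose a finite $r$-net of $\{(\theta,-A(\theta)):\theta\in\Theta\}$, given by points $\theta_j\in\Theta$. The function $\bar p=\sum_jp_{\theta_j}e^{r|\bar T|}$ is integrable and dominates every $p_\theta$.

Take $\phi$ as above, $\sigma(x,s)=\min\{\bar p(x),e^{rs|\bar T(x)|/4}\}$, and $\theta^*=\frac4r(\theta,-A(\theta))$. By convexity of $\sinh$ on $[0,\infty)$, the left side of (1) is at most
$$\mathbb E_{p_\theta}\big[2\sinh(hr|\bar T|/4)\big]\le\tfrac h4\,\mathbb E_{p_\theta}e^{r|\bar T|}\le h .$$
So Theorem 1 applies with $D=d+1$ and $L=6R/r$.

**Mixtures.** Let $f=(f_1,\dots,f_d)$ be a vector of known densities, and let $p=\langle w,f\rangle$ with $w$ in the simplex. Take $\phi=f/|f|$, choosing any unit vector where $f=0$. Let $\sigma(x,s)=|f(x)|s_+/(2d)$ and $\theta^*=2dw$. Since $\int|f|\,d\nu\le d$, condition (1) holds. So Theorem 1 applies with $D=d$ and $L=2d$.

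### C.2 Proof of Corollary 1

Let $\nu$ be uniform on $\{\pm1\}^V$. Let $Y$ list the $d$ monomials $x_i$ for $i\in V$ and $x_ix_j$ for $ij\in E$. With $T=Y/\sqrt d$, we have $\mathcal I(G,\beta)\subset\mathcal E(\beta d)$. Since $\beta d\ge\sqrt d$, the upper bound follows from Theorem 1.

For the lower bound, take $f_0=1$ and $M=\{w:\|w\|_\infty\le1/(6\sqrt d)\}$. The statistic $Y$ has mean zero and identity covariance, and $f_w\in\mathcal I(G,\beta)$ for $w\in M$.

Bonami's inequality for polynomials of degree two gives $\|\langle w,Y\rangle\|_{L_k}\le(k-1)|w|$ for $k\ge2$ (O'Donnell, 2014, Theorem 9.21). Since $|w|\le1/6$ on $M$ and $k!\ge(k/e)^k$,
$$e^{\Lambda(w)}\le1+\sum_{k\ge2}(e/6)^k\le2 .$$
Finally, $\omega_d\le(2\pi e/d)^{d/2}$, so $\operatorname{vol}(M)=(3\sqrt d)^{-d}\ge13^{-d}\omega_d$. We have found a $(d,1/13)$-cell, and Lemma 5 applies. ∎

## D Auxiliary Lemmas

**Lemma 8** (Lovász & Vempala, 2007, Section 5). *Linear images and convolutions of log-concave laws are log-concave. Let $W$ be a real log-concave random variable with mean zero and variance one. Then $\Pr(W\ge0)\ge1/e$, the density of $W$ is at most one, and $\Pr(|W|>u)\le e^{1-u}$ for all $u\ge0$.*

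**Lemma 9.** *Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $K^\circ=\{y:\langle y,v\rangle\le1\text{ for all }v\in K\}$.*

*(a)* (Bourgain & Milman, 1987; see also Kuperberg, 2008.) *There is an absolute constant $c_0\in(0,1]$ such that $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge c_0^d\omega_d^2$.*

*(b) We have $-K\subset dK$* (Minkowski–Radon) *and $\operatorname{vol}(K\cap(-K))\ge2^{-d}\operatorname{vol}(K)$* (Milman & Pajor, 2000).

**Lemma 10** (Bakry–Émery criterion; see Bobkov & Ledoux, 2000). *Let $\Pi$ be the law $\mathcal N(0,s^2I)$ conditioned on a convex body. Every smooth positive function $h$ satisfies*
$$\operatorname{Ent}_\Pi(h):=\mathbb E_\Pi[h\log h]-\mathbb E_\Pi h\,\log\mathbb E_\Pi h\le\frac{s^2}2\,\mathbb E_\Pi\frac{|\nabla h|^2}h .$$
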